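# Near-minimax classification under arbitrary missing data mechanisms for Bayesian networks of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust Bayes classifiers handle incomplete data without assumptions about the missing data mechanism, but their theory has been largely confined to naive Bayes models. This paper gives a robust classifier for every discrete Bayesian network of bounded treewidth, with unknown graph and arbitrary probability tables. Suppose that there are $m$ attributes and that each variable is missing in at most a fraction $\varepsilon$ of the cases. For fixed treewidth and fixed numbers of values and classes, the classifier is trained by a convex program of polynomial size on a number of cases logarithmic in $m$. Up to sampling error and a term of order $\varepsilon\log(1/\varepsilon)$, its worst-case logarithmic loss at missing rate $\varepsilon$ is at most the best loss that any classifier knowing the distribution can guarantee over all completions at rate $O(\varepsilon\log m)$. A similar guarantee holds for all bounded costs of errors and abstentions, with a polylogarithmic factor in the rate whose exponent depends on the accuracy required. The factor $\log m$ is necessary for this method. Assuming subexponentially secure pseudorandom generators, no efficient classifier achieves a polylogarithmic factor for all models on any given sequence of graphs of superpolylogarithmic treewidth.

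*Keywords:* Bayesian network classifier; Missing data; Probability intervals; Minimax loss; Treewidth

## 1. Introduction

A Bayesian network classifier labels a case by means of a graphical model of the attributes and the class [13]. When entries are missing, the usual training methods assume that they are missing at random, which the data cannot confirm. Ramoni and Sebastiani [21] removed this assumption for naive Bayes. Their Robust Bayes Classifier bounds each probability over all completions of the database, propagates the bounds to posterior intervals, and may leave a case unclassified when the intervals overlap. Later work refined the treatment of naive Bayes [2,8]. The main problem left open in [21] was to handle general models with intervals that remain informative.

We measure informativeness against the best possible classifier. Let $R(\tau)$ be the smallest logarithmic loss that a classifier can guarantee when each attribute is deleted with probability at most $\tau$, by any mechanism, and then filled in arbitrarily. This classifier may know the distribution and use unlimited computation. The question is whether an efficient method that sees only an incomplete database can approach $R$.

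Several partial answers are known. Huber [17] showed that clipped likelihood ratios are minimax for independent observations that are contaminated independently. Clipping also gives near-optimal private tests and e-values for independent samples [5,18]. Delgosha et al. [11] found asymptotically optimal classifiers against sparse corruption for Gaussian classes with diagonal covariance, and Hopkins and Li [16] studied belief propagation on broadcast trees with corrupted leaves. For general distributions, optimal transport describes the minimax error [1] but does not provide an efficient classifier in high dimension. Efficient methods against attribute deletion [10,14], and minimax forms of logistic regression [12,24], optimize within a restricted family of classifiers or against a relaxed set of distributions. Recent work on partial missingness treats mean estimation and linear regression [6]. We know of no efficient method that competes with all classifiers on a general family of models with dependent attributes.

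The first contribution of this paper is a structural theorem. If the model has treewidth $w$, every classifier that is insensitive to changes of the attributes is matched or beaten by a sum of tables on at most $3w+3$ attributes each, whose total sensitivity is larger by a factor of only $O((w+1)\log m)$.

The second contribution is a training method that does not need the graph. It returns probability intervals, and the lower probability $\underline h_C$ that it gives to the true class satisfies, with high probability over the training set,

$$
\mathbb E[-\log \underline h_C]\;\le\; R\big(O((w+1)\,\varepsilon\log m)\big)+2\gamma+6\varepsilon\log(2q/\varepsilon).
$$

Here $q$ is the number of classes and $\gamma$ is the sampling accuracy. The bound holds for all mechanisms of rate $\varepsilon$ in training and in testing, and the two mechanisms may differ. It is informative when $\varepsilon(w+1)\log m$ is small. We derive from it a bound on the accuracy and coverage of the strong dominance rule of [21], and we extend it to arbitrary bounded costs.

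The third contribution consists of two lower bounds. The logarithmic factor cannot be removed from our method. Under a cryptographic assumption, large treewidth prevents efficient robust classification, whatever the graph.

Our intervals have a different meaning from those of [21]. They enclose the forecasts of one trained classifier over all completions of a new case. They need not enclose every posterior obtainable from the training set, and their guarantee is an average over cases.

## 2. Bayesian network classifiers

Let $X=(X_1,\dots,X_m)\in[s]^m$ be the attributes and $C\in[q]$ the class, with $m,q\ge2$. Their joint distribution is $P$, and $\pi_c=P(C=c)>0$. We write $\mathbb E_c$ for expectation given $C=c$. Logarithms are natural.

**Definition 1** (*Width*). $P$ has *width* at most $w$ if there is a graph on $[m]$, of treewidth at most $w$, such that every $P(x\mid c)$ is a product of nonnegative functions on its cliques.

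This covers every Bayesian network whose moral graph, with the class removed, has treewidth at most $w$. Naive Bayes has width $0$, and tree-augmented naive Bayes has width at most $1$. Zero probabilities are allowed.

Throughout, $\mathcal S$ is a family of nonempty subsets of $[m]$, each of size at most $K$.

**Definition 2** (*Factorization*). An $(\mathcal S,D)$-*factorization* of $P$ consists of a partition of $[m]$ into blocks $N_1,\dots,N_T$ and of sets $U_t\subseteq N_1\cup\dots\cup N_{t-1}$ such that

$$
P(x\mid c)=\prod_{t=1}^T p_t^c(x_{N_t}\mid x_{U_t})
$$

for some conditional distributions $p_t^c$. Each $N_t\cup U_t$ must lie in a member of $\mathcal S$. Moreover, if we draw an arc $t\to t'$ whenever $N_t$ meets $U_{t'}$, each block must have at most $D$ ancestors, itself included.

**Lemma 1.** *If $P$ has width at most $w$, it has an $(\mathcal S,D)$-factorization with $D=O(\log m)$, where $\mathcal S$ consists of all nonempty sets of size at most $K=3w+3$.*

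**Proof.** A graph of treewidth $w$ on $m$ vertices has a rooted tree decomposition of depth $O(\log m)$ with bags of size at most $3w+3$ [3]. Order the bags so that parents precede children. Let $U_t$ be the intersection of bag $t$ with its parent, and let $N_t$ be the rest of the bag. Discard empty blocks.

The set $U_t$ separates $N_t$ from the other earlier attributes, so the global Markov property gives the product formula. Every attribute of $U_t$ belongs to the block of a bag above $t$. Hence all ancestors of a block lie on its path to the root. □

**Definition 3** (*Deletion and completion*). A *deletion process of rate $\tau$* is a random set $M\subseteq[m]$ with $\Pr(i\in M)\le\tau$ for every $i$. It may depend on $(X,C)$ in any way. It produces the incomplete case $Z=X^M$, in which the entries in $M$ are replaced by "?". A *completion of rate $\tau$* is a random $Y\in[s]^m$, jointly distributed with $(X,C)$, such that $\Pr(Y_i\ne X_i)\le\tau$ for every $i$.

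Thus completions are exactly what one obtains by deleting entries and filling them in arbitrarily.

**Definition 4** (*Minimax loss*). A *forecast* $h$ assigns to each case positive numbers $h_1,\dots,h_q$ with sum at most one. We set

$$
R(\tau)=\inf_h\sup_Y\mathbb E[-\log h_C(Y)],\qquad
R_?(\tau)=\inf_h\sup_M\mathbb E[-\log h_C(X^M)],
$$

where $Y$ and $M$ have rate $\tau$. We write $\xi(\tau)$ for the smallest worst-case error probability of a randomized classifier over completions of rate $\tau$.

Both losses are nondecreasing in $\tau$, and $R_?\le R\le\log q$. The expected loss is convex in $h$ and linear in the mechanism, and the mechanisms form a polytope. The minimax theorem therefore gives, as in [15],

$$
R(\tau)=\max_Y\mathcal H(C\mid Y),\qquad R_?(\tau)=\max_M\mathcal H(C\mid X^M), \tag{1}
$$

where $\mathcal H$ is conditional entropy. By Fano's inequality,

$$
R(\tau)\le\xi(\tau)\big(1+\log(q/\xi(\tau))\big). \tag{2}
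$$

For $\lambda\in[0,\infty)^m$, put $\lambda(M)=\sum_{i\in M}\lambda_i$, $|\lambda|=\lambda([m])$ and $d_\lambda(x,y)=\lambda(\{i:x_i\ne y_i\})$. A positive function $g$ is $\lambda$-*smooth* if $g(x)\le e^{d_\lambda(x,y)}g(y)$ for all $x,y$. A forecast is $\lambda$-smooth if all its components are.

The next lemma shows that smooth forecasts suffice to attain $R$. It also shows that $R$ and $R_?$ are comparable.

**Lemma 2.** *For every $P$, every $\tau\ge0$ and every $\theta>1$,*

$$
R(\tau)=\inf\big\{\mathbb E[-\log u_C(X)]+\tau|\lambda| \;:\; \lambda\ge0,\ u\text{ a }\lambda\text{-smooth forecast}\big\}, \tag{3}
$$

$$
R(\tau)\le R_?(\theta q\tau)+\log\frac{\theta}{\theta-1}. \tag{4}
$$

**Proof.** If $u$ is $\lambda$-smooth, then $-\log u_C(Y)\le-\log u_C(X)+d_\lambda(X,Y)$. This gives "$\le$" in (3).

Conversely, fix a forecast $h$. The supremum over $Y$ is a feasible finite linear program. Dualizing its $m$ rate constraints shows that, for some $\lambda\ge0$, its value is

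$$
\tau|\lambda|+\mathbb E[-\log u_C(X)],\qquad u_c(x)=\min_y h_c(y)e^{d_\lambda(x,y)}.
$$

Each $u_c$ is $\lambda$-smooth and at most $h_c$. This proves (3).

For (4), fix a forecast $h$ on incomplete cases. By the same duality, its worst-case loss at rate $\theta q\tau$ equals, for some $\lambda\ge0$,

$$
\theta q\tau|\lambda|+\mathbb E[-\log a_C(X)],\qquad a_c(x)=\min_M h_c(x^M)e^{\lambda(M)}.
$$

Define

$$
u_c(x)=(1-1/\theta)\max_y a_c(y)e^{-\theta q\,d_\lambda(x,y)}.
$$

This function is $\theta q\lambda$-smooth and at least $(1-1/\theta)a_c$. By (3), it remains to show that $\sum_cu_c(x)\le1$.

Let $y^c$ attain the maximum and put $d_c=d_\lambda(x,y^c)$. For $t\ge0$, let $M_t$ be the set of attributes on which $x$ differs from some $y^c$ with $d_c\le t$. Then $\lambda(M_t)\le qt$, and all these $y^c$ agree with $x$ outside $M_t$. Hence

$$
\sum_{c:\,d_c\le t}a_c(y^c)\le e^{qt}\sum_ch_c(x^{M_t})\le e^{qt}.
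$$

It follows that

$$
\sum_ca_c(y^c)e^{-\theta qd_c}
=\int_0^\infty\theta q\,e^{-\theta qt}\sum_{c:\,d_c\le t}a_c(y^c)\,dt\le\frac{\theta}{\theta-1}.\qquad\square
$$

## 3. Robust estimation

The infimum in (3) ranges over functions of $s^m$ possible cases. This section shows that a family of polynomial size is almost as good, and that it can be trained on an incomplete database.

### 3.1. Table classifiers

**Definition 5** (*Table classifier*). A *table classifier* $F$ consists of intercepts $b_{cd}$ and tables $f^S_{cd}(x_S)$, $S\in\mathcal S$, all antisymmetric in the pair of classes $(c,d)$. We define

$$
F_{cd}(x)=b_{cd}+\sum_{S\in\mathcal S}f^S_{cd}(x_S),\qquad
h^F_c(x)=\frac1{\sum_de^{F_{cd}(x)}},\qquad
\|F\|=\sum_{S\in\mathcal S}\|f^S\|_\infty .
$$

Its loss on complete cases is $L(F)=\mathbb E[-\log h^F_C(X)]$.

The score $F_{cd}$ plays the role of the log odds of $d$ against $c$. For two classes this is logistic regression with interactions.

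For more classes the pairwise odds need not be mutually consistent, but $h=h^F$ is still a forecast. Indeed, the arithmetic–geometric mean inequality gives the following known property of reciprocal matrices [25]:

$$
\sum_ch_c=\frac12\sum_{c,d}\big(h_c^2e^{F_{cd}}+h_d^2e^{-F_{cd}}\big)\ge\Big(\sum_ch_c\Big)^2 .
$$

Changing the attributes in a set $M$ changes each $F_{cd}$, and hence each $\log h^F_c$, by at most

$$
\Delta_F(M)=2\sum_{S:\,S\cap M\neq\emptyset}\|f^S\|_\infty .
$$

For a deletion process of rate $\varepsilon$, the union bound gives

$$
\mathbb E\,\Delta_F(M)\le2K\varepsilon\|F\|. \tag{5}
$$

### 3.2. Clipped tables

We start with a single conditional distribution. The construction is Huber's clipping [17]. We choose the two thresholds so that one function works for both orders of the classes.

**Lemma 3.** *Let $p,p'$ be distributions on a finite set and let $\Lambda\ge0$. There is a positive function $r$ with $|\log r|\le2\Lambda$ such that*

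$$
\sum p\,r\,g\le\sum p'g\qquad\text{and}\qquad\sum p'g/r\le\sum p\,g
$$

*for every positive $g$ with $\max g\le e^\Lambda\min g$.*

**Proof.** For $\alpha\in[e^{-2\Lambda},1]$, put

$$
\beta=\alpha e^{2\Lambda},\qquad A=\sum(\alpha p-p')_+,\qquad B=\sum(p'-\beta p)_+ .
$$

Let $v$ be the total variation distance between $p$ and $p'$. At $\alpha=1$ we have $A=v\ge B$. At $\alpha=e^{-2\Lambda}$ we have $B=v$ and $A\le\alpha v$. By continuity, some $\alpha$ satisfies $B=e^\Lambda A$.

Let $r$ be $p'/p$ truncated to $[\alpha,\beta]$, with $r=\beta$ where $p=0<p'$ and $r=1$ where both vanish. Then

$$
pr-p'=(\alpha p-p')_+-(p'-\beta p)_+,\qquad
\frac{p'}r-p=\frac{(p'-\beta p)_+}{\beta}-\frac{(\alpha p-p')_+}{\alpha}.
$$

The sum of the first expression against $g$ is at most $(e^\Lambda A-B)\min g=0$. The sum of the second is at most $(e^\Lambda B/\beta-A/\alpha)\min g=0$. □

The next theorem is the central result. It clips each table at a level given by the weight of all the attributes that its block can influence. The propagation of influence is in the spirit of the coupling method for concentration of measure [19].

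**Theorem 1.** *Suppose that $P$ has an $(\mathcal S,D)$-factorization. Let $\lambda\ge0$, and let $\pi'_c\ge\pi_c$ for all $c$. There is a table classifier $F$, with intercepts $b_{cd}=\log(\pi'_d/\pi'_c)$ and norm $\|F\|\le2D|\lambda|$, such that every $\lambda$-smooth forecast $u$ satisfies*

$$
L(F)\le\mathbb E[-\log u_C(X)]+\log\sum_c\pi'_c .
$$

*In particular, for $\pi'=\pi$, this one table classifier is at least as good as every $\lambda$-smooth forecast.*

**Proof.** Let $\Lambda_t$ be the total $\lambda$-weight of the blocks descending from $t$, including $t$. Each block has at most $D$ ancestors, so $\sum_t\Lambda_t\le D|\lambda|$.

For each pair $c<d$, each $t$ and each value of $x_{U_t}$, apply Lemma 3 to $p_t^c(\cdot\mid x_{U_t})$ and $p_t^d(\cdot\mid x_{U_t})$ with $\Lambda=\Lambda_t$. Set $f^t_{cd}=\log r$, $f^t_{dc}=-\log r$ and $f^t_{cc}=0$. Assign $f^t$ to a member of $\mathcal S$ containing $N_t\cup U_t$, adding tables that are assigned to the same member. This defines $F$, and $\|F\|\le2\sum_t\Lambda_t\le2D|\lambda|$.

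We claim that, for all classes $c,d$ and every $\lambda$-smooth $g$,

$$
\mathbb E_c\Big[g(X)\prod_te^{f^t_{cd}}\Big]\le\mathbb E_d[g(X)]. \tag{6}
$$

Let $g_t$ be the function of the first $t$ blocks obtained by generating the later blocks with the distributions $p^d_{t+1},\dots,p^d_T$ and averaging $g$. Thus $g_T=g$ and $g_0=\mathbb E_d[g]$.

Take two values of the first $t$ blocks that differ only on $N_t$. Generate the later blocks from both, using the same random numbers for each block. A block that does not descend from $t$ receives the same value in both runs. The two complete cases are therefore at $d_\lambda$-distance at most $\Lambda_t$. Consequently, as a function of $x_{N_t}$ alone, $g_t$ varies by a factor of at most $e^{\Lambda_t}$.

Lemma 3 now gives, for either order of $c$ and $d$,

$$
\sum_{x_{N_t}}p_t^c\,e^{f^t_{cd}}\,g_t\le\sum_{x_{N_t}}p_t^d\,g_t=g_{t-1}.
$$

Applying this for $t=T,T-1,\dots,1$ proves (6).

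Finally, apply Jensen's inequality and then (6) with $g=u_c$:

$$
\begin{aligned}
L(F)-\mathbb E[-\log u_C(X)]
&=\mathbb E\log\Big(u_C(X)\sum_de^{F_{Cd}(X)}\Big)\\
&\le\log\sum_{c,d}\pi_c\frac{\pi'_d}{\pi'_c}\,\mathbb E_c\Big[u_c(X)\prod_te^{f^t_{cd}}\Big]\\
&\le\log\sum_d\pi'_d\,\mathbb E_d\Big[\sum_cu_c(X)\Big]\le\log\sum_d\pi'_d .\qquad\square
\end{aligned}
$$

Define the convex relaxation

$$
V(\rho)=\inf_F\{L(F)+\rho\|F\|\}.
$$

**Theorem 2.** *If $P$ has an $(\mathcal S,D)$-factorization, then for every $\varepsilon\ge0$,*

$$
R(\varepsilon)\le V(2K\varepsilon)\le R(4KD\varepsilon).
$$

**Proof.** The first inequality follows from (5). For the second, take a pair $(\lambda,u)$ as in (3). Theorem 1 with $\pi'=\pi$ gives

$$
L(F)+2K\varepsilon\|F\|\le\mathbb E[-\log u_C(X)]+4KD\varepsilon|\lambda|.
$$

Take the infimum over $(\lambda,u)$. □

By (3), $R$ is concave. Hence $V(2K\varepsilon)-R(0)$ approximates $R(\varepsilon)-R(0)$, the unavoidable cost of the missing data, within a factor $4KD$.

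For width $w$, this factor is $O((w+1)\log m)$ by Lemma 1. It is constant when, given the class, the attributes form a network of bounded in-degree and bounded depth, even if its treewidth is large.

### 3.3. Training on an incomplete database

Draw $n$ independent cases from $P$. An arbitrary process, which may inspect the whole database, then deletes at most $\varepsilon n$ entries from each column, including the class column. Here $0<\varepsilon<1$.

Fill in the missing entries in any way, and let $\widetilde L(F)$ be the average loss on the resulting database. Training consists of solving

$$
J(\varepsilon)=\min\big\{\widetilde L(F)+5K\varepsilon\|F\|\;:\;|b_{cd}|\le\log(1+q/\varepsilon)\text{ for all }c,d\big\}. \tag{7}
$$

Let $\widehat F_\varepsilon$ be a minimizer. Comparison with $F=0$ gives

$$
0\le J(\varepsilon)\le\log q,\qquad\|\widehat F_\varepsilon\|\le\frac{\log q}{5K\varepsilon}. \tag{8}
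$$

The program is convex and has $O(q^2s^K|\mathcal S|)$ variables. It can be solved to any accuracy in time polynomial in its size and in the inverse accuracy. We state the results for exact minimizers; an optimization error only adds to $\gamma$ below.

**Theorem 3.** *Let $\gamma,\delta\in(0,1)$ and put $\eta(\varepsilon)=\gamma+3\varepsilon\log(2q/\varepsilon)$. There is an absolute constant $A_0$ such that, if*

$$
n\ge A_0\,\frac{q(\log q)^2\big(q^2s^K+\log(|\mathcal S|/\delta)\big)}{\gamma^2\varepsilon^2},
$$

*the following statements hold with probability at least $1-\delta$.*

(i) *For every $P$, we have $L(\widehat F_\varepsilon)+2K\varepsilon\|\widehat F_\varepsilon\|\le J(\varepsilon)+\eta(\varepsilon)$.*

(ii) *If $P$ has an $(\mathcal S,D)$-factorization, then $J(\varepsilon)\le R(16KD\varepsilon)+\eta(\varepsilon)$.*

*On the same event, both statements hold with $\varepsilon$ replaced by any $\varepsilon'\in[\varepsilon,1)$.*

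**Proof.** Let $\mathcal F$ be the set of table classifiers that satisfy the intercept constraint in (7) and the norm bound in (8). Regard the intercepts as one more table, on the empty set. The table norms of a member of $\mathcal F$ then sum to at most $B=O(\varepsilon^{-1}\log q)$.

Let $L_n$ be the average loss on the original complete cases $(x_r,c_r)$. We first bound $\sup_{\mathcal F}|L-L_n|$. The loss is a $1$-Lipschitz function of the vector $(F_{cd}(x))_d$ in Euclidean norm. By the vector contraction inequality [20], its Rademacher average is at most

$$
\frac{\sqrt2}{n}\,\mathbb E\sup_{F\in\mathcal F}\sum_{r,d}\sigma_{rd}F_{c_rd}(x_r),
$$

where the $\sigma_{rd}$ are independent random signs.

The supremum is at most $B$ times the maximum of the same sum over single tables with entries $\pm1$. There are at most $(|\mathcal S|+1)2^{q^2s^K}$ such tables, and each gives a sum of $nq$ independent signs. The Rademacher average is therefore

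$$
O\Big(B\sqrt{q\,(q^2s^K+\log|\mathcal S|)/n}\Big).
$$

The losses lie in an interval of length $O(B)$. Symmetrization and McDiarmid's inequality show that $\sup_{\mathcal F}|L-L_n|\le\gamma$ with probability at least $1-\delta$. This event depends only on the complete database. It also covers larger values of $\varepsilon$, for which $\mathcal F$ is smaller.

Filling in attributes changes the average loss by at most $2K\varepsilon\|F\|$, as in (5). At most $\varepsilon n$ cases have a wrong class, and every loss lies between $0$ and $\log q+\log(1+q/\varepsilon)+\|F\|$. Thus, for $F\in\mathcal F$,

$$
|L(F)-\widetilde L(F)|\le3K\varepsilon\|F\|+\gamma+2\varepsilon\log(2q/\varepsilon). \tag{9}
$$

Applying (9) to $\widehat F_\varepsilon$ proves (i).

For (ii), put $\tau=16KD\varepsilon$. By (8), we may assume $R(\tau)<\log q$. Choose $(\lambda,u)$ in (3) with value $v<\log q$, and apply Theorem 1 with $\pi'_c=\pi_c+\varepsilon/q$. The resulting $F$ satisfies the intercept constraint, and

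$$
\|F\|\le2D|\lambda|\le\frac{\log q}{8K\varepsilon}.
$$

Hence $F\in\mathcal F$, and (9) gives

$$
J(\varepsilon)\le L(F)+8K\varepsilon\|F\|+\gamma+2\varepsilon\log(2q/\varepsilon)
\le v+\varepsilon+\gamma+2\varepsilon\log(2q/\varepsilon).
$$

Since $\log(2q/\varepsilon)\ge1$, letting $v$ decrease to $R(\tau)$ proves (ii). □

When the graph is unknown, take all sets of size at most $3w+3$. For fixed $w$, $s$ and $q$, training takes polynomial time and needs $O(\gamma^{-2}\varepsilon^{-2}\log(m/\delta))$ cases. The factorization is used only in the proof and is never estimated.

When the graph is known, a tree decomposition of width $O(w)$ can be found in time $2^{O(w)}\mathrm{poly}(m)$ [22] and balanced as in [3]. Its bags can serve as $\mathcal S$. For fixed $s$ and $q$, time and sample size then remain polynomial up to $w=O(\log m)$, and $KD=O(\log^2m)$.

## 4. Robust classification

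We now apply the trained classifier to new cases, which may themselves be incomplete.

### 4.1. Posterior probability intervals

For an incomplete case $z$, define $\overline F_{cd}(z)$ by replacing each table in $F_{cd}$ with its maximum over the values compatible with $z$. Define $\underline F_{cd}(z)$ in the same way with minima, and set

$$
\underline h_c(z)=\frac1{\sum_de^{\overline F_{cd}(z)}},\qquad
\overline h_c(z)=\frac1{\sum_de^{\underline F_{cd}(z)}}.
$$

The interval $[\underline h_c(z),\overline h_c(z)]$ contains $h^F_c(x)$ for every $x$ compatible with $z$. Moreover,

$$
0\le\log h^F_c(x)-\log\underline h_c(x^M)\le\Delta_F(M). \tag{10}
$$

The *strong dominance* rule [21] selects $c$ if $\underline h_c(z)>\overline h_d(z)$ for every $d\ne c$. If there is no such class, it leaves the case unclassified.

**Theorem 4.** *Suppose that $P$ has an $(\mathcal S,D)$-factorization and that the event of Theorem 3 holds. Compute the intervals from $\widehat F_\varepsilon$, and put $\tau=16KD\varepsilon$ and $\eta=\eta(\varepsilon)$. Under every deletion process of rate $\varepsilon$,*

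$$
\mathbb E[-\log\underline h_C(Z)]\;\le\;J(\varepsilon)+\eta\;\le\;R(\tau)+2\eta\;\le\;R_?\big(q(1+1/\gamma)\tau\big)+\gamma+2\eta .
$$

*The probability that strong dominance either errs or leaves the case unclassified is at most*

$$
\frac{\xi(\tau)\big(1+\log(q/\xi(\tau))\big)+2\eta}{\log2}.
$$

**Proof.** The first two inequalities follow from (5), (10) and Theorem 3. The third is (4) with $\theta=1+1/\gamma$.

If $\underline h_c(z)>1/2$, then $\overline F_{cd}(z)<0$ for every $d\ne c$. By antisymmetry $\underline F_{dc}(z)>0$, so $\overline h_d(z)<1/2$. Strong dominance therefore selects the true class whenever $-\log\underline h_C(Z)<\log2$. Markov's inequality and (2) finish the proof. □

The bound $J(\varepsilon)+\eta$ is computed from the database, and it remains valid when $P$ has no such factorization. The model is needed only to show that the bound is nearly optimal.

### 4.2. Which decision?

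The choice between classifying and abstaining depends on costs. Let $\mathcal A$ be a finite set of decisions, possibly including abstention, and let $\kappa(a,c)\in[0,1]$ be the cost of decision $a$ for class $c$. Write $R_\kappa(\tau)$ for the smallest worst-case expected cost of a randomized rule under deletion processes of rate $\tau$.

One trained classifier serves all cost functions. The idea is to find, by a pigeonhole argument over scales, a range of rates on which the optimal loss hardly changes. Put

$$
k=\lceil\gamma^{-1}\log q\rceil,\qquad
\Gamma=16KDq\,(1+1/\gamma)\,\frac{\log(2q)}{\gamma},\qquad
\varepsilon_j=\varepsilon\Gamma^j .
$$

By (8), some $j\in\{0,\dots,k-1\}$ satisfies $J(\varepsilon_{j+1})\le J(\varepsilon_j)+\gamma$. Choose such a $j$ and let $F=\widehat F_{\varepsilon_{j+1}}$. Let $p(z)$ be its vector $\underline h(z)$, normalized to sum to one. The rule takes decision $a$ with probability proportional to

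$$
\exp\Big(-\gamma^{-1/2}\sum_c\kappa(a,c)\,p_c(z)\Big). \tag{11}
$$

**Theorem 5.** *Suppose that $P$ has an $(\mathcal S,D)$-factorization, that the event of Theorem 3 holds, and that $\tau=\varepsilon\Gamma^{k+1}\le1$. For every $\mathcal A$, every $\kappa$ and every deletion process of rate $\varepsilon$, the expected cost of rule (11) is at most*

$$
R_\kappa(\tau)+(17+\log|\mathcal A|)\sqrt\gamma .
$$

For fixed $w$, $q$ and $\gamma$, the ratio $\tau/\varepsilon$ is polylogarithmic in $m$, with exponent $k+1$.

**Proof.** For $i\le k$ we have $\varepsilon_i\le1/\Gamma\le\gamma^2/(16q)$. Using $\log y\le\sqrt y$, we obtain $\varepsilon_i\log(2q/\varepsilon_i)\le\gamma$, and so $\eta(\varepsilon_i)\le4\gamma$. Set

$$
\sigma=16KDq(1+1/\gamma)\,\varepsilon_j=\frac{\gamma\,\varepsilon_{j+1}}{\log(2q)} .
$$

Then $\varepsilon\le\sigma\le\varepsilon_{j+1}\le\tau$, and (8) gives $2K\sigma\|F\|\le\gamma$.

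By (1), some deletion process of rate $\sigma$ produces a case $Z^*$ with $\mathcal H(C\mid Z^*)=R_?(\sigma)$. Since $p\ge\underline h$, Theorem 3, the choice of $j$, and (4) give

$$
\mathbb E[-\log p_C(Z^*)]\le J(\varepsilon_{j+1})+4\gamma\le R(16KD\varepsilon_j)+9\gamma\le\mathcal H(C\mid Z^*)+10\gamma .
$$

Thus the expected Kullback–Leibler divergence between the true posterior given $Z^*$ and $p(Z^*)$ is at most $10\gamma$. By Pinsker's inequality, their expected $\ell_1$ distance is at most $\sqrt{20\gamma}$.

When costs are averaged according to $p(z)$, rule (11) is within $\sqrt\gamma\log|\mathcal A|$ of the best decision. Its true cost on $Z^*$ therefore exceeds the Bayes cost for $Z^*$ by at most $\sqrt\gamma\log|\mathcal A|+2\sqrt{20\gamma}$. That Bayes cost is at most $R_\kappa(\sigma)\le R_\kappa(\tau)$.

It remains to pass from $Z^*$ to other mechanisms. By (10), $\|p(x^M)-p(x)\|_1\le2\Delta_F(M)$. Deleting $M$ therefore changes each exponent in (11) by at most $2\Delta_F(M)/\sqrt\gamma$. It changes the distribution of the decision by at most $4\Delta_F(M)/\sqrt\gamma$ in total variation.

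For every process of rate at most $\sigma$, (5) gives $\mathbb E\Delta_F(M)\le\gamma$. Comparing any two such processes with the complete case shows that their expected costs differ by at most $8\sqrt\gamma$. Finally, $8+2\sqrt{20}<17$. □

## 5. Limits

This section examines the two restrictions in the results above: the logarithmic factor and the bound on treewidth.

### 5.1. The logarithmic factor

**Theorem 6.** *There are absolute constants $A_1,\tau_0>0$ and two-class models of width $1$, with $m$ binary attributes and $m\to\infty$, such that $R(\tau_0)\le\frac12\log2$, while for every $K$ and $\mathcal S$,*

$$
V(2K\varepsilon)=\log2\qquad\text{whenever }\varepsilon\ge A_1/\log m .
$$

*Hence the factor $4KD$ in Theorem 2 cannot be replaced by $o(\log m)$ for models of width $1$.*

**Proof.** The classes $c=1,2$ are equally likely. The attributes take values $\pm1$ and are the nodes of $4^\ell$ complete binary trees of depth $2\ell$, so that $\ell=\Theta(\log m)$.

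Given the class, the trees are independent and their roots are uniform. A node at level $j$ equals its parent times an independent sign with mean $\mu_j$. In class $c$, we take $\mu_j=1-1/\ell$ if $j\equiv c\pmod2$, and $\mu_j=1$ otherwise.

*Small tables carry little information.* Let $|S|\le K$. The paths from $S$ to the roots split, at members of $S$ and at branch points, into at most $2K$ segments. The vector $X_S$ is determined by the roots and by the products of the signs along these segments, and these variables are independent.

On a segment, the numbers of even and odd levels differ by at most one. The mean of its product therefore differs between the classes by at most $1/\ell$. Hence the two class distributions of $X_S$ are within $K/\ell$ in total variation. Since $\log(1+e^y)\ge\log2+y/2$,

$$
L(F)\ge\log2+\tfrac14\big(\mathbb E_1F_{12}-\mathbb E_2F_{12}\big)\ge\log2-\frac{K}{2\ell}\|F\|.
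$$

This gives $V(2K\varepsilon)=\log2$ for $\varepsilon\ge1/(4\ell)$.

*A robust classifier exists.* Let $x$ be the vector of leaf values, and normalize the inner product so that $\|x\|=1$. Let $\Pi_j$ be the projection that averages over the leaves below each node of level $j$. The operator

$$
Q=\sum_{j=1}^{2\ell}(-1)^j(\Pi_j-\Pi_{j-1})
$$

has norm one, because the differences are mutually orthogonal projections.

Put $a_i=\prod_{j>i}\mu_j$. For a node $v$ at level $i\ge1$ with parent $v'$, let $\zeta_v=a_iX_v-a_{i-1}X_{v'}$. For a root, let $\zeta_v=a_0X_v$. Then $x=\sum_v\zeta_v\mathbf 1_v$, where $\mathbf 1_v$ indicates the leaves below $v$. Given the class, the $\zeta_v$ are centered and uncorrelated, with variance $a_i^2-a_{i-1}^2$ at level $i\ge1$.

For a root, $Q\mathbf 1_v=0$. For $v$ at level $i\ge1$,

$$
(-1)^i\langle\mathbf 1_v,Q\mathbf 1_v\rangle=\|\mathbf 1_v\|^2\sum_{j=1}^i(-1)^{i-j}2^{j-1-i}\ge\tfrac14\|\mathbf 1_v\|^2 .
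$$

Among levels $i\ge1$, only those with $i\equiv c\pmod 2$ have nonzero variance. Summing over the nodes gives

$$
(-1)^c\,\mathbb E_c\langle x,Qx\rangle\ge\tfrac14\big(1-(1-1/\ell)^{2\ell}\big)>\tfrac15 .
$$

The statistic $\langle x,Qx\rangle$ is an average of $4^\ell$ independent terms in $[-1,1]$. Hence $(-1)^c\langle x,Qx\rangle>1/10$ with probability $1-o(1)$.

Changing a fraction $\varphi$ of the leaves changes the statistic by at most $4\sqrt\varphi$. By Markov's inequality, classifying by its sign gives $\xi(\tau)\le1600\tau+o(1)$. The bound on $R(\tau_0)$ follows from (2) for a small constant $\tau_0$ and large $\ell$. □

This theorem concerns the relaxation $V$. It does not exclude a different efficient method with a smaller factor.

### 5.2. Large treewidth

We assume that subexponentially secure pseudorandom generators exist. Precisely, there are $a>0$ and a polynomial-time map $\Phi:\{0,1\}^N\to\{0,1\}^{10N}$ such that, for large $N$, no circuit of size $2^{N^a}$ distinguishes its output on a uniform seed from a uniform string with advantage $2^{-N^a}$.

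Such generators have been used to prove hardness of robust classification in [4,9]. The next theorem obtains hardness from deletions alone, on every graph of large treewidth.

**Theorem 7.** *Under this assumption there are constants $b,\nu>0$ with the following property. Let $G_m$ be any sequence of graphs on $m$ vertices with treewidth $w_m\ge(\log m)^b$. There are two-class models with four-valued attributes, whose class distributions factorize on $G_m$, such that:*

(i) *$\xi(\tau)\le10\tau+o(1)$ for every $\tau$;*

(ii) *under some deletion process of rate $O(w_m^{-\nu})$, every family of polynomial-size circuits errs with probability at least $1/2-o(1)$, even if it depends on the model.*

**Proof.** Let $N$ be the largest power of two not exceeding $w_m^\nu$. The two classes are equally likely.

*The circuit.* Its random inputs are a uniform index $I\in[N]$ and uniform strings $\omega_j\in\{0,1\}^N$ and $\omega'_j\in\{0,1\}^{10N}$ for $j\in[N]$. It computes

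$$
e_j=[I=j],\qquad o_j=e_j\wedge[C=2],\qquad
W_j=\begin{cases}\omega'_j&\text{if }o_j=1,\\ \Phi(\omega_j)&\text{otherwise,}\end{cases}
\qquad W=\bigvee_j(e_j\wedge W_j).
$$

The class enters only through the gates $o_j$. The output $W$ is pseudorandom in class $1$ and uniform in class $2$.

Call a wire *private to $j$* if it carries $o_j$, a bit of $\omega_j$, $\omega'_j$ or $W_j$, or an intermediate value in the computation of $W_j$ from $(o_j,\omega_j,\omega'_j)$. Every wire that is not private to any index is a function of $(I,W)$.

*The model.* Use gates of fan-in at most two, and draw the circuit in the plane with polynomially many crossings, each involving two wires. Make every random input bit, output bit, gate and crossing a vertex. An input or output stores its bit, a gate stores its input bits, and a crossing stores the bits of its two wires. The exception is the gate $o_j$, which stores $(e_j,o_j)$. Every vertex thus takes at most four values.

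Consistency of the computation is expressed by constraints on vertices and edges, and only the constraints at the gates $o_j$ depend on the class. Given the class, consistent assignments correspond bijectively to random inputs. Their uniform distribution therefore factorizes on a planar graph with $N^{O(1)}$ vertices.

A planar graph with $v$ vertices is a minor of a grid of side $O(v)$ [23]. A graph of treewidth $w$ has a grid minor of side $w^{\Omega(1)}$ [7]. For small enough $\nu$ and large $m$, our planar graph is therefore a minor of $G_m$. Copy the value of each vertex throughout its branch set by equality constraints, and make all unused attributes constant. This defines the model.

*Proof of (i).* Read $10N$ attributes that store the bits of $W$. Answer class $1$ if and only if the string read is within Hamming distance $N$ of the range of $\Phi$.

More than $N$ bits are changed with probability at most $10\tau$. Otherwise an error requires that the class be $2$ and that $W$ lie within distance $2N$ of the range. A ball of radius $2N$ has at most $2^{7.3N}$ points, so this has probability at most $2^{N+7.3N-10N}=o(1)$.

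*Proof of (ii).* Delete every attribute that stores a wire private to $I$. Each attribute stores at most two bits, so the rate is at most $2/N$.

For $j\ne I$ we have $o_j=0$, and the wires private to $j$ depend only on $(\omega_j,\omega'_j)$. Also, $I$ is independent of $(C,W)$. The incomplete case can therefore be generated from $W$ and fresh random bits by a polynomial-size circuit that does not know the class.

A classifier with constant advantage would thus distinguish the output of $\Phi$ from a uniform string. For $b=2/(a\nu)$ we have $N^a=\Omega(\log^2m)$, so polynomial size in $m$ is below $2^{N^a}$. This contradicts the assumption. □

If $w_m$ grows faster than every power of $\log m$, multiplying the rate in (ii) by a polylogarithmic factor still leaves a minimax error of $o(1)$. Efficient classifiers nevertheless do no better than chance. On complete cases the same models are trivial to classify, since the gate $o_I$ reveals the class.

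## 6. Conclusions

For discrete Bayesian networks of bounded treewidth, a penalized sum of small tables is nearly minimax against all missing data mechanisms. It can be trained on any completion of an incomplete database, without the graph and without conditions on the probability tables. For the logarithmic loss over completions, the price is a factor $O((w+1)\log m)$ in the missing rate, together with the additive terms of Theorem 4.

For a given graph and fixed numbers of values and classes, the computational boundary is located up to a power of the logarithm. Treewidth $O(\log m)$ permits efficient classification within a polylogarithmic factor in the rate. Under the stated cryptographic assumption, superpolylogarithmic treewidth does not.

Two questions remain open. The first is whether another efficient method can achieve a factor independent of $m$ on trees, where Theorem 6 shows that our relaxation cannot. The second is whether the exponent in Theorem 5 can be made independent of the accuracy.
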